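\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bbF}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bo}{\beta^{\circ}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\bl}{\beta_{\mathrm{lin}}}
\newcommand{\bopt}{\beta_{\mathrm{opt}}}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{The Exact-Repair Tradeoff of Random Linear Regeneration Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elyasi and Mohajer showed that storage nodes drawn at random achieve one corner of the exact-repair tradeoff of an $(n,k,k)$ distributed storage system. We determine the whole tradeoff of this random linear ensemble for all $(n,k,d)$ with $d\ge2$. For arbitrary, possibly nonlinear, repair we find the limit of the least repair bandwidth as the field size grows. For linear repair of a single stripe we find the least bandwidth over every finite field, up to an additive term that does not depend on the node size. The two tradeoffs share a staircase, which has infinitely many steps when $d\ge4$, and follow two different conics elsewhere. Consequently, over large fields and with arbitrary repair, random codes are optimal in exactly three families of cases, and their bandwidth is within a factor of two of the optimum between the minimum-storage and minimum-bandwidth points. We also give a polytope that bounds the repair bandwidths of every linear code, and show that it is asymptotically tight over large fields when the parity-check block of the failed node is random.
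\end{abstract}

\section{Introduction}
An $(n,k,d)$ regeneration code spreads a file of $F$ symbols of $\bbF_q$ over $n$ nodes that hold $\alpha$ symbols each. Any $k$ nodes must determine the file, and any $d$ nodes must be able to replace a failed one by sending $\beta$ symbols each. Dimakis et al.~\cite{dimakis} proved the cut-set bound
\begin{equation}
F\le\sum\nolimits_{i=0}^{k-1}\min\{\alpha,(d-i)\beta\}.
\label{eq:cut}
\end{equation}
Under functional repair, where the replacement may differ from the lost node, random linear coding attains this bound. Under exact repair (ER) the lost content itself has to be rebuilt, and the bound is no longer tight~\cite{tian433}.

The optimum ER tradeoff is now known in many cases. Determinant codes~\cite{determinant} are optimal for $k=d$~\cite{tiankd}. Cascade and moulin codes~\cite{cascade,moulin} are optimal among linear codes for all $(n,k,d)$~\cite{tianlin}. These codes cover the range from the minimum bandwidth (MBR) point to the minimum storage (MSR) point, and all of them have a rigid algebraic structure.

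Much less is known about codes without such structure. Random diagonal coding matrices approach the MSR point~\cite{cadambe}, and so do most two-dimensional Reed--Solomon codes over large prime fields, with nonlinear repair~\cite{contamo}. The closest work is that of Elyasi and Mohajer~\cite{source}. For $k=d$ and $(\alpha,\beta,F)=(k,k-1,k^2-1)$, they showed that a uniformly random subspace can be appended to an ER code as a new node, with high probability over a large field. Thus one interior corner of the optimum tradeoff needs no design at all. This raises the question of how much of the tradeoff random coding can reach, and what it achieves where it is not optimal.

We answer this question. Theorem~\ref{thm:gen} gives the repair bandwidth of a random linear code over a large field, with a converse that holds for nonlinear repair of any number of stripes. Theorem~\ref{thm:lin} gives the bandwidth in the linear repair model of~\cite{source}, over every field including $\bbF_2$. Neither answer depends on $n$. Corollary~\ref{cor:opt} lists all parameters at which random coding is optimal. It shows that for $k=d$ the range found in~\cite{source} cannot be enlarged. Theorem~\ref{thm:gen} rests on a result about nonlinear repair of arbitrary linear codes, Theorem~\ref{thm:poly}. The power of such repair was asked about in~\cite{gw}.

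Several ideas come from other areas. The set $\Sigma$ that governs the staircase appears in the work of Kruglyak, Rabanovich and Samo\u{\i}lenko on sums of projections~\cite{krs}, and our argument for it uses the reflections of~\cite{bgp}. Quadratic criteria for subrepresentations of general quiver representations are due to Schofield~\cite{schofield} and Reineke~\cite{reineke}. Jezernik and Reineke~\cite{jr} use moment methods for dimension expanders over finite fields. Our converse uses the discrete Brascamp--Lieb inequality~\cite{christ,bj}. Our nonlinear schemes adapt asymptotic interference alignment~\cite{cadambe} and the repair by partitions of~\cite{contamo}. A similar pattern of staircases and smooth bounds occurs for MIMO interference channels~\cite{wgj,wsj,bct}.

Section~\ref{sec:result} states the results. Section~\ref{sec:struct} treats fixed codes, Section~\ref{sec:prob} treats random ones, and Section~\ref{sec:proof} combines the two.

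\section{The Model and Main Results}
\label{sec:result}
Let $d\ge2$ and $1\le\alpha\le F\le d\alpha$ be integers, and put
\[
r=d\alpha-F .
\]
Logarithms and entropies are to base $q$. The letter $C$ denotes constants that depend only on $d$. Sums over $j$ run from $1$ to $d$.

The file is a vector $f\in\bbF_q^F$, and node $i$ stores $W_i=G_if$ with $G_i\in\bbF_q^{\alpha\times F}$. In the \emph{random code}, the $G_i$ are independent and uniform. Conditioned on full rank, their row spaces are the uniformly random subspaces of~\cite{source}. Until Corollary~\ref{cor:sys} we consider the repair of node $0$ by helpers $1,\dots,d$.

A \emph{repair scheme on $\ell$ stripes} applies to $\ell$ files stored with the same code. Helper $j$ sends a message $S_j$, which is an arbitrary function of its own contents and takes at most $q^{\ell\beta_j}$ values. The messages must always determine the contents of node $0$. We call the real numbers $\beta_j$ the bandwidths. A scheme is \emph{linear} if $\ell=1$ and $S_j=B_jW_j$ with $B_j\in\bbF_q^{\beta\times\alpha}$. This is the model of~\cite{source}. We write $\bl$ for the least $\beta$ of a linear scheme.

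To state the thresholds, let
\[
T(\lambda)=\frac{d}{d-\lambda},\qquad J=\{\lambda:\lambda(d-\lambda)\ge d\}.
\]
Put $\lambda_0=0$ and $\lambda_{i+1}=T(\lambda_i)$ as long as $\lambda_i<d$, and define
\[
\Sigma=\{\lambda_0,\lambda_1,\dots\}\ \cup\ J\ \cup\ \{d-\lambda_0,d-\lambda_1,\dots\}.
\]
For $d=2$ this set is $\{0,1,2\}$, and for $d=3$ it is $\{0,1,\frac32,2,3\}$. For $d\ge4$ it consists of the closed interval $J$ and two sequences converging to its ends. The thresholds are
\begin{equation}
\bo=\frac1d\max_{\theta\in\Sigma}\min\{\theta\alpha,\ d\alpha-\theta r\},
\qquad
\bs=\alpha-\max_{\lambda\in\Sigma\setminus\{0\}}\min\Big\{\frac{\lambda\alpha}{d},\ \frac r\lambda\Big\}.
\label{eq:thr}
\end{equation}

\begin{thm}[Arbitrary repair]
\label{thm:gen}
Fix $d,\alpha,F$ and $\epsilon>0$, and let $q\to\infty$ through prime powers. With probability tending to one, the random code has both of the following properties.
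\begin{enumerate}
\item[(a)] Some scheme on one stripe has $\beta_j\le\bo+\epsilon$ for all $j$.
\item[(b)] Every scheme, on any number of stripes, has $\sum_j\beta_j\ge d\bo$.
\end{enumerate}
\end{thm}

We call the set of $(\alpha,F)$ with $(\alpha+r)^2\le d\alpha r$ the \emph{middle range}.

\begin{thm}[Linear repair]
\label{thm:lin}
The random code satisfies the following.
\begin{enumerate}
\item[(a)] For all $q,\alpha,F$ and all integers $1\le t\le r$, we have $\P[\,|\bl-\bs|\le Ct\,]\ge1-Cq^{-t}$.
\item[(b)] Fix $\alpha,F$ and let $q\to\infty$. Then $\P[\bl=\lceil\bs\rceil]\to1$, except possibly when $(\alpha,F)$ is in the middle range and $\bs$ is an integer. In that case $\P[\bl\in\{\bs,\bs+1\}]\to1$ and $\liminf\P[\bl=\bs]>0$.
\end{enumerate}
\end{thm}

The middle range is empty for $d\le3$, is the ray $F=3\alpha$ for $d=4$, and is an interval of values of $F/\alpha$ for $d\ge5$. Proposition~\ref{prop:shape} shows that in this range
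\begin{equation}
\bo=\frac{\alpha^2}{\alpha+r},\qquad \bs=\alpha-\sqrt{\alpha r/d},
\label{eq:arcs}
\end{equation}
and that $\bo=\bs$ outside it. There the common value is a staircase of alternating flat and sloped segments. For $d=3$ and $\varphi=F/\alpha$, for example, it is
\[
\begin{array}{c|cccccc}
\varphi&[1,\frac53]&[\frac53,2]&[2,\frac94]&[\frac94,\frac52]&[\frac52,\frac83]&[\frac83,3]\\[2pt]\hline
\rule{0pt}{12pt}\beta/\alpha&\frac13&\frac{\varphi-1}2&\frac12&\frac{2\varphi}3-1&\frac23&\varphi-2
\end{array}
\]
For $d\ge4$ infinitely many steps accumulate at the ends of the middle range. The point of~\cite{source} is $\alpha=d$, $r=1$. It is the corner of the first step, $\lambda=1$.

Theorem~\ref{thm:gen} is derived from a statement about an arbitrary linear code, whose nodes may have different sizes. Describe the code by parity checks
\begin{equation}
P_0W_0+\sum\nolimits_jP_jW_j=0,\qquad P_i\in\bbF_q^{N\times\alpha_i}.
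\label{eq:pc}
\end{equation}
Let $\Pi$ be the convex hull of the points $(\dim X,\dim P_1\tp X,\dots,\dim P_d\tp X)$, where $X$ ranges over the subspaces of $\bbF_q^N$. Let $\cR$ be the set of vectors in $\mathbb R^d$ that are coordinatewise at least some $b$ with $(\alpha_0,b)\in\Pi$.

\begin{thm}[Repair polytope]
\label{thm:poly}
\mbox{}
\begin{enumerate}
\item[(a)] For every code \eqref{eq:pc}, the bandwidth vector of every repair scheme lies in $\cR$.
\item[(b)] Fix $d,N,\alpha_0,\dots,\alpha_d$ and $\epsilon>0$. Let $P_1,\dots,P_d$ and $b\in\cR$ be arbitrary, and let $P_0$ be uniform. With probability $1-o(1)$ as $q\to\infty$, uniformly in $P_1,\dots,P_d$ and $b$, some scheme on one stripe has $\beta_j\le b_j+\epsilon$ for all $j$.
\end{enumerate}
\end{thm}

For a whole storage system we obtain the following.

\begin{cor}
\label{cor:sys}
Let $n>d\ge k$ and $\alpha\le F\le k\alpha$, and consider the random code on $n$ nodes.
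\begin{enumerate}
\item[(a)] Fix all parameters and $\epsilon>0$, and let $q\to\infty$. With probability tending to one, it is an $(n,k,d)$ ER code with bandwidth $\bo+\epsilon$, and with no bandwidth below $\bo$.
\item[(b)] For every $q$ and every integer $1\le t\le k\alpha-F$, with probability at least $1-Cn^{d+1}q^{-t}$, it is an $(n,k,d)$ ER code whose least linear repair bandwidth is within $Ct$ of $\bs$.
\end{enumerate}
\end{cor}

Let $\bopt$ be the least $\beta$ for which $(\alpha/F,\beta/F)$ lies in the closure of the set of normalized pairs achieved by $(n,k,d)$ ER codes, linear or not. Let $\varphi_1=k(2d-k+1)/(2d)$, the value of $F/\alpha$ at the MBR point.

\begin{cor}
\label{cor:opt}
Let $n>d\ge k\ge2$ and $\alpha\le F\le k\alpha$. Then $\bo=\bopt$ if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $F=k\alpha$;
\item[(ii)] $k=2$ and $F\ge(2-1/d)\alpha$;
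\item[(iii)] $k=d$ and $F\ge(k-1/k)\alpha$.
\end{enumerate}
Moreover, $\bo<2\bopt$ whenever $F\ge\varphi_1\alpha$.
\end{cor}

\begin{remark}
The schemes of Theorem~\ref{thm:gen}(a) need very large fields, and we make no claim about their complexity. One regime remains open: fixed $q$ and growing $\alpha$ in the middle range, with nonlinear repair or several stripes. There Proposition~\ref{prop:lower} and Theorem~\ref{thm:lin}(a) only place the bandwidth between $\bo-Ct$ and $\bs+Ct$.
\end{remark}

\section{Code Structure and the Repair Polytope}
\label{sec:struct}

\subsection{The Set $\Sigma$ and Expanding Maps}
The map $T$ is increasing on $[0,d)$, and $T(\lambda)\le\lambda$ exactly when $\lambda\in J$. For $d\ge4$ its fixed points are the ends of $J$, so $T(J)=J$ and $\lambda_i$ increases to $\min J$. Also $T(d-\lambda_{i+1})=d-\lambda_i$. Together with the lists for $d\le3$, this gives two facts.
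\begin{enumerate}
\item[(S1)] $\Sigma$ is compact. It is closed under $\lambda\mapsto d-\lambda$, and under $T$ for $\lambda<d$. Hence it is closed under $\lambda\mapsto\lambda/(\lambda-1)=T(T(d-\lambda))$ for $\lambda>1$.
\item[(S2)] If $\mu<\lambda$ lie in $\Sigma$, then $T(\mu)\le\lambda$. Equality holds if they are consecutive in $\Sigma$.
\end{enumerate}
The least positive element of $\Sigma$ is $1$.

\begin{prop}
\label{prop:shape}
Always $\bo\le\bs$, $\bo\le\alpha^2/(\alpha+r)$ and $\bs\ge\alpha-\sqrt{\alpha r/d}$. In the middle range \eqref{eq:arcs} holds, and outside it $\bo=\bs$.
\end{prop}

\begin{proof}
Substituting $\theta=d-\mu$ in \eqref{eq:thr} gives
\[
d(\alpha-\bo)=\min_{\mu\in\Sigma}\max\{\mu\alpha,(d-\mu)r\},\qquad
d(\alpha-\bs)=\max_{\lambda\in\Sigma\setminus\{0\}}\min\{\lambda\alpha,dr/\lambda\}.
\]
If $\lambda\le\mu$ then $\lambda\alpha\le\mu\alpha$, and otherwise $dr/\lambda\le(d-\mu)r$ by (S2). Hence $\bo\le\bs$. If $r=0$ both equal $\alpha$, so let $r>0$.

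Over the positive reals, the two optima are attained at $\mu=\nu:=dr/(\alpha+r)$ and at $\lambda=\sqrt{dr/\alpha}$, and they give the values in \eqref{eq:arcs}. This proves the other two inequalities. Each of these points lies in $J$ exactly in the middle range, which proves \eqref{eq:arcs}. Outside that range there are consecutive $\mu,\lambda\in\Sigma$ with $\mu<\nu\le\lambda$. Then
$d(\alpha-\bo)\le\min\{(d-\mu)r,\lambda\alpha\}=\min\{dr/\lambda,\lambda\alpha\}\le d(\alpha-\bs)$.
\end{proof}

\begin{definition}
Linear maps $L_1,\dots,L_d$ are \emph{$\theta$-expanding} on a space $V$ if $\sum_j\dim L_jX\ge\theta\dim X$ for every subspace $X\subseteq V$.
\end{definition}

The staircase comes from the next proposition, which is proved in Appendix~\ref{app:gap}.

\begin{prop}
\label{prop:gap}
Let $V\ne0$ be a finite-dimensional vector space, and let $X$ range over its nonzero subspaces.
\begin{enumerate}
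\item[(a)] For any subspaces $U_1,\dots,U_d\subseteq V$, the maximum of $\sum_j\dim(X\cap U_j)/\dim X$ lies in $\Sigma$.
\item[(b)] For any linear maps $L_1,\dots,L_d$ on $V$, the minimum of $\sum_j\dim L_jX/\dim X$ lies in $\Sigma$.
\end{enumerate}
\end{prop}

\subsection{A Converse for Arbitrary Repair}
We use the following entropy form of the discrete Brascamp--Lieb inequality~\cite{christ,bj}. Appendix~\ref{app:bl} gives a proof for completeness.

\begin{prop}
\label{prop:bl}
Let $L_j$ be linear maps on a finite-dimensional $\bbF_q$-space $Z$, and let $v_j\ge0$. Suppose that $\dim X\le\sum_jv_j\dim L_jX+c$ for all subspaces $X\subseteq Z$. Then every random variable $\xi$ in $Z^\ell$ satisfies $H(\xi)\le\sum_jv_jH(L_j\xi)+\ell c$, where $L_j$ acts on each coordinate.
\end{prop}

\begin{prop}
\label{prop:conv}
Consider a code \eqref{eq:pc} and weights $0\le\gamma_j\le1$. Suppose that $\dim X\le\sum_j\gamma_j\dim P_j\tp X+c$ for all subspaces $X\subseteq\bbF_q^N$. Then every repair scheme satisfies $\sum_j\gamma_j\beta_j\ge\alpha_0-c$.
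\end{prop}

\begin{proof}
Let $Z=\{(w_1,\dots,w_d):\sum_jP_jw_j=0\}$. Take a subspace $Z'\subseteq Z$ with coordinate projections $Y_1,\dots,Y_d$, and put $Y=\sum_jP_jY_j$. Since $P_j\tp Y^\perp\subseteq Y_j^\perp$, the hypothesis for $X=Y^\perp$ gives $N-\dim Y\le\sum_j\gamma_j(\alpha_j-\dim Y_j)+c$. Moreover, $Z'$ lies in the kernel of the surjection $\bigoplus_jY_j\to Y$. Therefore
\[
\dim Z'\le\sum\nolimits_j\dim Y_j-\dim Y\le\sum\nolimits_j(1-\gamma_j)\dim Y_j+c',\qquad c'=c-N+\sum\nolimits_j\gamma_j\alpha_j .
\]
Now let the nodes hold $\ell$ independent uniform codewords, and let $S=(S_1,\dots,S_d)$. Given a value of $S$, the contents $W_0$ are fixed, so $(W_1,\dots,W_d)$ lies in one coset of $Z^\ell$. Apply Proposition~\ref{prop:bl} to each conditional law, and use $H(W_j|S)\le H(W_j|S_j)\le\ell\alpha_j-H(S_j)$. This gives
\[
H(W_0,\dots,W_d\,|\,S)\le\sum\nolimits_j(1-\gamma_j)\big(\ell\alpha_j-H(S_j)\big)+\ell c'.
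\]
The code has dimension at least $\alpha_0+\sum_j\alpha_j-N$. So the left side is at least $\ell(\alpha_0+\sum_j\alpha_j-N)-\sum_jH(S_j)$. Comparing the two bounds gives $\sum_j\gamma_jH(S_j)\ge\ell(\alpha_0-c)$. Finally, $H(S_j)\le\ell\beta_j$.
\end{proof}

\subsection{Alignment Inside One Field Symbol}
To reach all of $\Pi$, we divide a field symbol into many slots, each of which is nearly preserved by a given list of coefficients. No subfield is needed.

\begin{prop}
\label{prop:slots}
Fix $m$ and $0<\epsilon<1$. For all large $q$ and all $c_1,\dots,c_m\in\bbF_q$, there are sets $\Lambda,\Lambda'\subseteq\bbF_q$ with $0\in\Lambda$, and elements $g_1,\dots,g_K\in\bbF_q$, such that
\begin{enumerate}
\item[(i)] $c_1(\Lambda-\Lambda)+\dots+c_m(\Lambda-\Lambda)\subseteq\Lambda'$;
\item[(ii)] the sums $\sum_{i=1}^Kg_iz_i$ with $z_i\in\Lambda'$ are distinct, so that $|\Lambda'|^K\le q$;
\item[(iii)] $|\Lambda|^K\ge q^{1-\epsilon}$, and $K\to\infty$ as $q\to\infty$, uniformly in $c_1,\dots,c_m$.
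\end{enumerate}
\end{prop}

\begin{proof}
Put $c_0=1$, $\Lambda_0=\{0,1\}$ and $\Lambda_{h+1}=\sum_{i=0}^mc_i(\Lambda_h-\Lambda_h)$. Each element of $\Lambda_h$ is an integer polynomial in $c_1,\dots,c_m$ of degree at most $h$, with coefficients of size at most $(2m+2)^h$. So $\ln|\Lambda_h|$ lies between $\ln2$ and a polynomial in $h$ that depends only on $m$. Hence some $h$, bounded in terms of $m$ and $\epsilon$, satisfies $|\Lambda_{h+2}|\le|\Lambda_h|^{1+\epsilon/2}$. Take $\Lambda=\Lambda_h$, $\Lambda'=\Lambda_{h+1}$ and $\Lambda''=\Lambda_{h+2}$. Then (i) holds.

Let $K$ be maximal with $|\Lambda''|^K\le q$. Since $|\Lambda''|$ is bounded and $|\Lambda|^K\ge(q/|\Lambda''|)^{1/(1+\epsilon/2)}$, we get (iii). Choose the $g_i$ in turn, so that $g_i$ differs from every $-(g_1z_1+\dots+g_{i-1}z_{i-1})/z_i$ with $z_1,\dots,z_i\in\Lambda''$ and $z_i\ne0$. Fewer than $|\Lambda''|^i\le q$ values are excluded. Since $\Lambda'-\Lambda'\subseteq\Lambda''$, this gives (ii).
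\end{proof}

\section{Probabilistic Method for Random Nodes}
\label{sec:prob}
We use two standard counts. The space $\bbF_q^M$ has at most $4q^{x(M-x)}$ subspaces of dimension $x$. Hence a uniform $a\times b$ matrix has rank at most $y\le\min\{a,b\}$ with probability at most $4q^{-(a-y)(b-y)}$. We also write
\[
h(\theta)=\theta(d-\theta)/d-1,
\]
so that $h(\theta)\ge0$ exactly when $\theta\in J$.

\subsection{Expansion of Random Maps}
\begin{prop}
\label{prop:exp}
Let $L_1,\dots,L_d$ be independent uniform $m\times M$ matrices. Let $D_1,\dots,D_d$ be fixed $e\times m$ matrices of rank $e\ge0$, and let $Z=\bigcap_j\ker D_jL_j$. Put $a=M-de$ and $b=m-e$. Suppose that $\theta\in\Sigma\setminus\{0\}$ and $db/\theta-a\ge t\ge0$. Then the $L_j$ fail to be $\theta$-expanding on $Z$ with probability at most $8^{d+1}q^{-t}$. Even for $t=0$, this probability tends to zero as $q\to\infty$ with the other parameters fixed.
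\end{prop}

\begin{proof}
Suppose that they fail. By Proposition~\ref{prop:gap}(b), there is a subspace $X\subseteq Z$ of dimension $x\ge1$ whose image dimensions $y_j=\dim L_jX$ satisfy $\sum_jy_j=\mu x$, with $\mu\in\Sigma$ and $\mu<\theta$. Since $L_jX\subseteq\ker D_j$, we have $y_j\le b$.

The expected number of subspaces of $Z$ with given $x,y_1,\dots,y_d$ is at most $4^{d+1}q^E$, where
\[
E=x(M-x)-dex-\sum\nolimits_j(x-y_j)(b-y_j)\le x\big[a-(d-\mu)b+xh(\mu)\big].
\]
Here we used $\sum_jy_j^2\ge\mu^2x^2/d$. If $h(\mu)<0$, the bracket is less than $a-db/\theta$, because $d-\mu\ge d/\theta$ by (S2). If $h(\mu)\ge0$, then $\mu>0$ and $1\le x\le db/\mu$, so the bracket is at most $a-db/\mu<a-db/\theta$. In both cases $E<-xt$. This proves the last claim.

For each $x$ there are at most $2^{dx}$ vectors $(y_j)$. So the failure probability is at most $4^{d+1}\sum_{x\ge1}(2^dq^{-t})^x$. This is at most $8^{d+1}q^{-t}$ if $2^dq^{-t}\le1/2$, and otherwise the claimed bound exceeds one.
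\end{proof}

\subsection{The Polytope of a Random Code}
Put $N=\alpha+r=(d+1)\alpha-F$. We may describe the random code on nodes $0,\dots,d$ by independent uniform matrices $P_0,\dots,P_d\in\bbF_q^{N\times\alpha}$ instead of the $G_i$. Indeed, conditioned on full rank, both descriptions give a uniform $F$-dimensional subspace of $\bbF_q^{(d+1)\alpha}$. The matrix $[P_0\cdots P_d]$ has full rank with probability above $1/4$. Hence every property $\mathcal E$ of the set of codewords satisfies
\begin{equation}
\P_G[\mathcal E]\le4\,\P_P[\mathcal E]+4q^{-N-1}.
\label{eq:transfer}
\end{equation}
In this subsection the $P_j$ are uniform and $L_j=P_j\tp$.

\begin{prop}
\label{prop:lower}
For all $q,\alpha,F$ and all integers $t\ge1$, with probability at least $1-Cq^{-t}$, every scheme for the random code has $\sum_j\beta_j\ge d\bo-2dt$. For fixed $\alpha,F$ and $q\to\infty$, the same bound with $t=0$ holds with probability tending to one.
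\end{prop}

\begin{proof}
Since $\bo\le\alpha$, we may assume $t\le\alpha\le N$. By \eqref{eq:transfer} we may then work with the $P_j$. Let $\theta\ge1$ attain the maximum that defines $\bo$. We claim that, with the stated probability, every subspace $X\subseteq\bbF_q^N$ satisfies
\begin{equation}
\sum\nolimits_j\dim L_jX\ge\theta\dim X-\max\{0,\theta N-d\alpha\}-2dt.
\label{eq:claim}
\end{equation}
Proposition~\ref{prop:conv} with $\gamma_j=1/\theta$ then gives $\sum_j\beta_j\ge\min\{\theta\alpha,d\alpha-\theta r\}-2dt$, as required.

Suppose that $\theta N\le d\alpha$. Append $t$ uniform rows to each $L_j$. Since $d(\alpha+t)/\theta-N\ge t$, Proposition~\ref{prop:exp} with $e=0$ shows that the enlarged maps are $\theta$-expanding with the stated probability. Deleting the new rows lowers the left side of \eqref{eq:claim} by at most $dt$.

Suppose that $\theta N>d\alpha$. Let $U_j$ be the row space of $L_j$. Let $L'_j$ be independent uniform $(N-\alpha+t)\times N$ matrices, and let $K_j$ be the kernel of the first $N-\alpha$ rows of $L_j'$. The laws of $U_j$ and $K_j$ are invariant under $\mathrm{GL}_N(\bbF_q)$, and $\dim U_j\le\alpha\le\dim K_j$. We can therefore couple them so that $U_j\subseteq K_j$.

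If $\theta<d$, then $d(N-\alpha+t)/(d-\theta)-N\ge t$. So the $L_j'$ are $(d-\theta)$-expanding with the stated probability. For $\theta=d$ this is automatic. It follows that
\[
\sum\nolimits_j\dim(U_j\cap X^\perp)\le\sum\nolimits_j\dim(\ker L_j'\cap X^\perp)+dt\le\theta(N-\dim X)+dt .
\]
Except with probability $4dq^{-t-1}$, every $U_j$ has dimension at least $\alpha-t$. Since $\dim L_jX=\dim U_j-\dim(U_j\cap X^\perp)$, we obtain \eqref{eq:claim}.
\end{proof}

\begin{prop}
\label{prop:point}
For fixed $\alpha,F$ and $q\to\infty$, the vector $(\bo,\dots,\bo)$ lies in $\cR$ with probability tending to one.
\end{prop}

\begin{proof}
Let $\rho=d\alpha/N$. If $\rho\in\Sigma$, then $\bo=\alpha^2/N$. In that case it suffices to combine the points of $X=0$ and $X=\bbF_q^N$.

Otherwise $\mu<\rho<\lambda$ for consecutive $\mu,\lambda\in\Sigma$, and $(d-\mu)\lambda=d$ by (S2). Choose $X$ to minimize $\sum_j\dim L_jX-\rho\dim X$. Write $x=\dim X$, $y_j=\dim L_jX$ and $y=\sum_jy_j$. We claim that
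\begin{equation}
d\alpha-y\ge\lambda(N-x),\qquad y\le\mu x .
\label{eq:vertex}
\end{equation}
By minimality, the induced maps $\bbF_q^N/X\to\bbF_q^\alpha/L_jX$ are $\rho$-expanding. By Proposition~\ref{prop:gap}(b) they are then $\lambda$-expanding, which gives the first inequality. For the second, let $U_j\subseteq X^*$ be the row space of $L_j|_X$. For every $X'\subseteq X$, minimality gives
\[
\sum\nolimits_j\dim(U_j\cap X'^\perp)=y-\sum\nolimits_j\dim L_jX'\le\rho\dim X'^\perp,
\]
where $X'^\perp$ is the annihilator in $X^*$. By Proposition~\ref{prop:gap}(a) we may replace $\rho$ by $\mu$. Taking $X'=0$ completes the proof of \eqref{eq:vertex}.

The expected number of subspaces with given $x,y_1,\dots,y_d$ is at most $4^{d+1}q^E$, where
\[
E=x(N-x)-\frac{(dx-y)(d\alpha-y)}d-\sum\nolimits_j(y_j-y/d)^2 .
\]
Under \eqref{eq:vertex}, the first two terms have sum at most zero. So with probability tending to one, all $y_j$ are equal.

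If $\alpha\le x$, combine the points of $X$ and $0$ so that the first coordinate is $\alpha$. The other coordinates are then at most $\mu\alpha/d$. If $\alpha>x$, combine the points of $X$ and $\bbF_q^N$, with weight $r/(N-x)$ on $X$. The other coordinates are then at most $\alpha-\lambda r/d$. Both bounds are at most $\bo$, as we see by taking $\theta=\mu$ and $\theta=\lambda$ in \eqref{eq:thr}.
\end{proof}

\subsection{Existence of Linear Schemes}
A linear scheme of bandwidth $\beta$ exists if and only if
\begin{equation}
G_0=\sum\nolimits_jA_jB_jG_j\quad\text{for some } A_j\in\bbF_q^{\alpha\times\beta},\ B_j\in\bbF_q^{\beta\times\alpha}.
\label{eq:lin}
\end{equation}
We apply the second moment method, counting only solutions with good expansion.

\begin{prop}
\label{prop:second}
Let $s\ge0$ be an integer and let $t\ge0$. Suppose that $s+t\le\min\{\lambda\alpha/d,\,r/\lambda\}$ for some $\lambda\in\Sigma\setminus\{0,d\}$. Put $\Gamma=r-ds^2/\alpha$. Then $\Gamma\ge t$, and there are $p,\eta\ge0$ with
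\[
(p+\eta)\,\P[\bl\le\alpha-s]\ge p^2
\]
and the following properties.
\begin{enumerate}
\item[(i)] $p\ge1-Cq^{-t}-Cq^{-s-1}$, and $p\to1$ as $q\to\infty$ with the other parameters fixed.
\item[(ii)] $\eta\le4^{d+1}\sum_{x=1}^\alpha(2^dq^{-\Gamma})^x$, and $\eta=0$ if $\lambda\notin J$.
\end{enumerate}
\end{prop}

\begin{proof}
We have $\Gamma\ge r-\lambda s\ge\lambda t\ge t$. Put $\beta=\alpha-s$, and draw all $A_j$ and $B_j$ uniformly and independently. Define two events.
\begin{itemize}
\item $\cA$: the maps $A_j\tp$ are $(d-\lambda)$-expanding on $\bbF_q^\alpha$.
\item $\cB$: every $B_j$ has rank $\beta$, and the $G_j$ are $T(\lambda)$-expanding on $Z=\bigcap_j\ker B_jG_j$.
\end{itemize}
Let $p=\P[\cA\cap\cB]$. We have
\[
\frac{d\beta}{d-\lambda}-\alpha=\frac{\lambda\alpha-ds}{d-\lambda}\ge t,\qquad
\frac{ds}{T(\lambda)}-(F-d\beta)=r-\lambda s\ge t .
\]
So Proposition~\ref{prop:exp} applies to $\cA$ with $e=0$, and to $\cB$ with $D_j=B_j$. Each $B_j$ has rank below $\beta$ with probability at most $4q^{-s-1}$. This proves (i).

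\textbf{Second moment:}
Fix $G_1,\dots,G_d$. For $M\in\bbF_q^{\alpha\times F}$, let $\psi(M)$ be the probability that $\sum_jA_jB_jG_j=M$ and that $\cA\cap\cB$ holds. Define $\psi_\cA$ and $\psi_\cB$ in the same way, using only the named event. Then $\psi^2\le\psi_\cA\psi_\cB$.

Take Fourier transforms with respect to the characters $M\mapsto\chi(\tr MY)$, where $Y\in\bbF_q^{F\times\alpha}$ and $\chi$ is a nontrivial additive character of $\bbF_q$. The event $\cA$ does not involve the $B_j$, and $\cB$ does not involve the $A_j$. Averaging over these free matrices gives
\[
\hat\psi_\cA(Y)=\P[\cA,\ G_jYA_j=0\ \forall j],\qquad
\hat\psi_\cB(Y)=\P[\cB,\ B_jG_jY=0\ \forall j].
\]
By Parseval's identity, $q^{\alpha F}\sum_M\psi(M)^2\le\sum_Y\hat\psi_\cA(Y)\hat\psi_\cB(Y)$. Now average over $G_1,\dots,G_d$. The right side becomes $p+\eta$, where $\eta$ is the expected number of $Y\neq0$ such that $\cA\cap\cB$ holds and
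\begin{equation}
G_jYA_j=0\quad\text{and}\quad B_jG_jY=0\quad\text{for all }j.
\label{eq:Y}
\end{equation}
The average of $\sum_M\psi(M)$ is $p$, and $G_0$ is uniform and independent of $\psi$. Hence the Cauchy--Schwarz inequality gives $p^2\le(p+\eta)\P[\psi(G_0)>0]$. If $\psi(G_0)>0$, then \eqref{eq:lin} holds.

\textbf{Bound on $\eta$:}
Suppose that $\cA\cap\cB$ holds and that $Y$ has rank $x\ge1$ and satisfies \eqref{eq:Y}. Put $u_j=\rank YA_j$ and $\theta=\sum_ju_j/x$. Applying $\cA$ to the row space of $Y$ gives $\theta\ge d-\lambda$. The column space $X$ of $Y$ lies in $Z$, and the column space of $YA_j$ lies in $X\cap\ker G_j$. So $u_j\le x-\dim G_jX$, and $\cB$ gives $\theta\le d-T(\lambda)$.

It follows that $T(\lambda)\le\lambda$, that is, $\lambda\in J$. Thus $\eta=0$ if $\lambda\notin J$. If $\lambda\in J$, both bounds on $\theta$ lie in $J$, and so $h(\theta)\ge0$.

There are at most $4q^{x(F+\alpha-x)}$ matrices $Y$ of rank $x$. For each of them, $\rank YA_j=u_j$ has probability at most $4q^{-(x-u_j)(\beta-u_j)}$. Given $A_j$ and a matrix $B_j$ of full rank, \eqref{eq:Y} requires $G_j$ to vanish on $u_j$ dimensions of $X$ and to map the other $x-u_j$ into $\ker B_j$. This has probability $q^{-\alpha u_j-\beta(x-u_j)}$. Multiply these bounds and use $\sum_ju_j^2\ge\theta^2x^2/d$. The contribution of given $x,u_1,\dots,u_d$ to $\eta$ is then at most $4^{d+1}q^{xE}$, where
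\[
E=F+\alpha-2d\beta+\theta(2\beta-\alpha)+xh(\theta).
\]
Since $x\le\alpha$ and $h(\theta)\ge0$,
\[
E\le F-2d\beta+2\beta\theta-\alpha\theta^2/d\le F-2d\beta+d\beta^2/\alpha=-\Gamma .
\]
Summing over $x$ and over at most $2^{dx}$ vectors $(u_j)$ proves (ii).
\end{proof}

\section{Proof of the Main Results}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
(a) Suppose that a scheme has bandwidth vector outside $\cR$. Since $0\in\Pi$, no point $(x,b)\in\Pi$ has both $x\ge\alpha_0$ and $b_j\le\beta_j$ for all $j$. By separation, there are $\gamma_0,\dots,\gamma_d\ge0$ with
\[
\gamma_0\alpha_0-\sum\nolimits_j\gamma_j\beta_j>c:=\max_X\Big(\gamma_0\dim X-\sum\nolimits_j\gamma_j\dim P_j\tp X\Big)\ge0 .
\]
Thus $\gamma_0>0$, and we normalize $\gamma_0=1$. Replacing each $\gamma_j$ by $\min\{\gamma_j,1\}$ does not decrease the left side. Nor does it increase $c$, because intersecting $X$ with $\ker P_j\tp$, for a $j$ with $\gamma_j>1$, lowers $\dim X$ by at most $\dim P_j\tp X$. This contradicts Proposition~\ref{prop:conv}.

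(b) We may assume that $(\alpha_0,b)\in\Pi$ and $\epsilon<1$. It suffices to reach bandwidths $b_j+O(\epsilon)$. If $\alpha_0=N$, then $b_j=\rank P_j$. In that case helper $j$ sends $P_jW_j$, and $P_0$ is invertible with probability $1-o(1)$. So let $\alpha_0<N$.

Move $(\alpha_0,b)$ a fraction $\epsilon$ of the way towards the point of $X=\bbF_q^N$. By Carath\'eodory's theorem, the result is a convex combination of the points of at most $d+2$ subspaces. For each such subspace $X$, let the columns of $Q^X$ be a basis of $X^\perp$, and let those of $Q_j^X$ be a basis of $(P_j\tp X)^\perp$. Since $P_j(P_j\tp X)^\perp\subseteq X^\perp$, we can write $P_jQ^X_j=Q^XR_j^X$. Apply Proposition~\ref{prop:slots} to the list of all entries of all the matrices $Q_j^X$ and $R_j^X$. The length of this list is bounded independently of $q$.

Choose $X_1,\dots,X_K$ among these subspaces, with frequencies within $1/K$ of the convex weights. For large $q$,
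\[
\frac1K\sum_{i=1}^K\dim X_i^\perp\le N-\alpha_0-\frac\epsilon2,\qquad
\frac1K\sum_{i=1}^K\dim P_j\tp X_i\le b_j+O(\epsilon).
\]
Let $E_j$ be the set of vectors $\sum_ig_iQ_j^{X_i}z_i$, where all entries of the vectors $z_i$ lie in $\Lambda$. The entries of $Q_j^{X_i}z_i$ lie in $\Lambda'$. So by Proposition~\ref{prop:slots}(ii), different choices of $(z_i)$ give different vectors. By (iii), $\log|E_j|\ge\alpha_j-b_j-O(\epsilon)$.

Let $\Delta=\sum_jP_j(E_j-E_j)$. By (i), every element of $\Delta$ has the form $\sum_ig_iQ^{X_i}z_i'$, where all entries of the $z_i'$ lie in $\Lambda'$. Since $|\Lambda'|^K\le q$, we get $\log|\Delta|\le N-\alpha_0-\epsilon/2$.

Cover $\bbF_q^{\alpha_j}$ by $\lceil(1+\alpha_j\ln q)q^{\alpha_j}/|E_j|\rceil$ translates of $E_j$. Such a cover exists, since that many random translates leave fewer than one point uncovered on average. Helper $j$ sends the index of the first translate that contains $W_j$. Its bandwidth is at most $b_j+O(\epsilon)$.

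If two codewords give the same messages, their difference $w$ at node $0$ satisfies $-P_0w\in\Delta$. The set $\Delta$ does not depend on $P_0$. So the probability that some $w\ne0$ has this property is at most $q^{\alpha_0}|\Delta|q^{-N}\le q^{-\epsilon/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Part (a) follows from Proposition~\ref{prop:point}, Theorem~\ref{thm:poly}(b) and \eqref{eq:transfer}. Part (b) is the case $t=0$ of Proposition~\ref{prop:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Put $s^\star=\alpha-\bs$.

\textbf{Lower bounds:}
Outside the middle range $\bs=\bo$, and Proposition~\ref{prop:lower} gives the lower bounds in both parts. In the middle range we count schemes. For an integer $0\le\beta=\alpha-s\le\alpha$, there are at most $4^dq^{d\beta(\alpha-\beta)}$ choices of $\beta$-dimensional spaces containing the rows of the $B_j$. For each choice, the rows of $G_0$ lie in the transmitted span with probability at most $q^{-\alpha(F-d\beta)}$. Hence
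\[
\P[\bl\le\alpha-s]\le4^dq^{\alpha r-ds^2}=4^dq^{-d(s^2-(s^\star)^2)}.
\]
This is at most $Cq^{-t}$ for $s\ge s^\star+t$, and it tends to zero for fixed $s>s^\star$.

\textbf{Upper bounds:}
Let $\lambda$ attain the maximum that defines $\bs$. Since $r\le(d-1)\alpha$, the value at $d-1$ is at least the value at $d$, so we may take $\lambda<d$.

For (a), suppose first that $s^\star\ge2t+1$. Apply Proposition~\ref{prop:second} with $s=\lfloor s^\star-t\rfloor\ge t$. It gives $\bl\le\bs+t+1$ with probability at least $p-\eta$. This is at least $1-Cq^{-t}$ when $2^dq^{-t}\le1/2$, and otherwise there is nothing to prove. Suppose next that $s^\star<2t+1$. The helpers determine the file except with probability $4q^{-r-1}\le4q^{-t}$, and then $\bl\le\alpha\le\bs+3t$.

For (b), apply Proposition~\ref{prop:second} with $s=\lfloor s^\star\rfloor$ and $t=0$. If $s=0$, use $\lambda=1\notin J$. Then $p\to1$, and $\eta\to0$ unless $\lambda\in J$, $s>0$ and $\Gamma=0$. In that case $ds/\alpha=\lambda=r/s$, so $\sqrt{dr/\alpha}\in J$ and $s=\sqrt{\alpha r/d}=s^\star$. This is the exceptional case of the theorem. There $\eta$ stays bounded, so $\liminf\P[\bl\le\bs]>0$. Finally, the choice $s=s^\star-1$ and $t=1$ gives $\P[\bl\le\bs+1]\to1$.
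\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sys}]
A given set of $k$ nodes fails to determine the file with probability at most $4q^{-(k\alpha-F+1)}$. Take a union bound over these sets and over the at most $n^{d+1}$ choices of a failed node and its helpers, and apply Theorems~\ref{thm:gen} and~\ref{thm:lin}(a). In part (b), note that $t\le k\alpha-F\le r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
By Corollary~\ref{cor:sys}, $\bopt\le\bo$.

\textbf{The three optimal cases:}
In case (i), Proposition~\ref{prop:shape} gives $\bo\le\alpha/(d-k+1)$. In case (ii), taking $\lambda=d-1$ gives $\bo\le\bs\le(F-\alpha)/(d-1)$. In case (iii), taking $\lambda=1$ gives $\bo\le\bs\le F-(k-1)\alpha$. Each of these meets the bound $F\le(k-1)\alpha+(d-k+1)\beta$, which follows from \eqref{eq:cut}.

\textbf{All other cases:}
If $F<\varphi_1\alpha$, an MBR code has bandwidth $F/(d\varphi_1)<\alpha/d$ and storage less than $\alpha$. Taking $\theta=1$ shows that $\bo\ge\alpha/d$, so $\bopt<\bo$. It remains to treat $k\ge3$ and $\varphi_1\le F/\alpha<k$.

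For $1\le m\le k$, the cascade code of mode $m$~\cite[Thm.~1]{cascade} has storage $a_m$, bandwidth $b_m$ and file size $F_m=ka_m-\binom k{m+1}$, where $e=d-k$ and
\[
a_m=\sum_{i=0}^me^{m-i}\binom ki,\qquad b_m=\sum_{i=1}^me^{m-i}\binom{k-1}{i-1}.
\]
Use these formulas for all $m\ge1$. Then $a_m=b_m+b_{m+1}$ and $da_m-F_m=a_{m+1}$. Also $b_{m+1}=\rho_mb_m$, where $\rho_m=e+\binom{k-1}m/b_m$ for $m<k$ and $\rho_m=e$ for $m\ge k$. Log-concavity of the binomial coefficients shows that $b_m/\binom{k-1}m$ strictly increases for $1\le m\le k-1$. Hence $\rho_1>\dots>\rho_k=\rho_{k+1}$.

We have $F_1/a_1=\varphi_1$ and $F_k/a_k=k$. Let $m\ge1$ be least with $F/\alpha<F_{m+1}/a_{m+1}$. Space-sharing between modes $m$ and $m+1$, with positive weight on mode $m$, gives a code with parameters $(\alpha,\beta,F)$. Put $s=\alpha-\beta$. We show that $s>\alpha-\bo$.

The triple $(\beta,s,r-s)$ is the corresponding combination of $(b_m,b_{m+1},b_{m+2})$ and $(b_{m+1},b_{m+2},b_{m+3})$. So $s>\rho_{m+1}\beta$ and $r-s\le\rho_{m+1}s$. Thus $(\alpha-s)(r-s)<s^2$, that is, $s>\alpha r/(\alpha+r)$. By \eqref{eq:arcs}, this settles the middle range. Outside it, Proposition~\ref{prop:shape} shows that it suffices to prove $ds^2>\alpha r$. There are three cases.
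\begin{enumerate}
\item \emph{$3\le k<d$ and $d\ge5$.} Here $z=r/\alpha$ lies in $[1,d-3+3/d]$. Hence $z+1/z\le d-2$, and we are always in the middle range.
\item \emph{$(k,d)=(3,4)$.} The three modes have $(\alpha,s,r)=(4,3,7)$, $(7,4,8)$ and $(8,4,8)$. Hence $4s>\alpha+r\ge2\sqrt{\alpha r}$.
\item \emph{$k=d$.} Since (iii) fails, $m\le d-2$. Let $v>0$ and $v'=1-v$ be the fractions of $s$ that come from the two modes. Then
\[
\frac{\alpha r}{ds^2}=d\Big(\frac v{d-m}+\frac{v'}{d-m-1}\Big)\Big(\frac v{m+1}+\frac{v'}{m+2}\Big).
\]
The coefficient of $v^2$ is less than $1$, that of $v'^2$ is at most $1$, and that of $vv'$ is at most $\frac12+\frac d{d-1}\le2$. So the expression is less than $(v+v')^2=1$.
\end{enumerate}

\textbf{The factor two:}
Let $F\ge\varphi_1\alpha$ and $\beta=\bopt$. By \eqref{eq:cut}, $F\le\varphi_1d\beta$, so $d\beta\ge\alpha$. Also by \eqref{eq:cut}, $F\le\sum_{i=1}^d\min\{\alpha,i\beta\}$. The trapezoid rule for a convex function now gives
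\[
r\ge\sum_{i\ge1}\max\{\alpha-i\beta,0\}\ge\frac{\alpha^2}{2\beta}-\frac\alpha2 .
\]
Hence $2\beta\ge2\alpha^2/(\alpha+2r)>\alpha^2/(\alpha+r)\ge\bo$.
\end{proof}

\appendices
\section{Proof of Proposition~\ref{prop:gap}}
\label{app:gap}
Part (b) follows from part (a) and (S1) by taking $U_j=\ker L_j$. For (a), call $\sum_j\dim(X\cap U_j)/\dim X$ the \emph{density} of $X$. Call the system $(V;U_1,\dots,U_d)$ \emph{balanced} if $V$ itself has the largest density. Restricting to a subspace of largest density gives a balanced system. So it suffices to show that the density $\lambda$ of a balanced system lies in $\Sigma$. We use induction on $v=\dim V$.

The annihilators $U_j^\perp\subseteq V^*$ form a balanced system of density $d-\lambda$. Indeed, for a subspace $X$ of dimension $x$,
\[
\sum\nolimits_j\dim(X^\perp\cap U_j^\perp)=d(v-x)-\lambda v+\sum\nolimits_j\dim(X\cap U_j)\le(d-\lambda)(v-x),
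\]
with equality for $X=0$. By (S1) we may therefore assume that $\lambda\le d/2$.

If $\lambda\ge2$, then $\lambda(d-\lambda)\ge d$ and $\lambda\in J$. If $\lambda>0$, then $\sum_jU_j=V$, since otherwise this sum would have larger density. In particular $\lambda\ge1$. As $0,1\in\Sigma$, only the case $1<\lambda<2$ remains.

Let $R$ be the kernel of the sum map $\bigoplus_jU_j\to V$. Its dimension is $(\lambda-1)v$, which lies strictly between $0$ and $v$. Let $R_j\subseteq R$ consist of the tuples whose $j$-th entry is zero, and put $\kappa=\lambda/(\lambda-1)$. Take a subspace $X\subseteq R$ of dimension $x$, with projections $Y_j\subseteq U_j$, and put $y=\sum_j\dim Y_j$. Since $V$ is balanced, $\dim\sum_jY_j\ge y/\lambda$. Hence $x\le y-\dim\sum_jY_j\le y/\kappa$, and
\[
\sum\nolimits_j\dim(X\cap R_j)=dx-y\le(d-\kappa)x .
\]
For $X=R$ we have $y\le\lambda v=\kappa x$, so equality holds. Thus $(R;R_1,\dots,R_d)$ is balanced with density $d-\kappa$. By induction $d-\kappa\in\Sigma$. By (S1), $\kappa\in\Sigma$, and then $\lambda=\kappa/(\kappa-1)\in\Sigma$. \qed

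\section{Proof of Proposition~\ref{prop:bl}}
\label{app:bl}
We use a doubling argument in the manner of Geng and Nair~\cite{gn}. First let $\ell=1$. Put $\Phi(\xi)=H(\xi)-\sum_jv_jH(L_j\xi)$, and let $\Phi_0$ be its maximum over all laws on $Z$. Let $\xi$ and $\xi'$ be independent maximizers, and put $\sigma=\xi+\xi'$. Then
\[
H(\xi)+H(\xi')=H(\sigma)+H(\xi|\sigma),\qquad
H(L_j\xi)+H(L_j\xi')\ge H(L_j\sigma)+H(L_j\xi|\sigma).
\]
Every conditional law of $\xi$ has $\Phi\le\Phi_0$. Hence $2\Phi_0\le\Phi(\sigma)+\Phi_0$, and $\sigma$ is again a maximizer.

Now let $\xi$ be a maximizer of largest entropy. Let $\xi'$ be an independent copy of $a\xi$, where $a\in\bbF_q\setminus\{0\}$. Then $H(\sigma)\le H(\xi)=H(\sigma|\xi')$, so $\sigma$ is independent of $\xi'$. The law of $\xi$ is therefore invariant under translation by $a(z-z')$, for all $a$ and all $z,z'$ in its support. So $\xi$ is uniform on a coset of a subspace, and the hypothesis gives $\Phi_0\le c$.

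For general $\ell$, apply this to the law of the coordinate $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$. Then sum over $i$, using the chain rule and $H(L_j\xi)\ge\sum_iH(L_j\xi_i|\xi_1,\dots,\xi_{i-1})$. \qed

\end{document}
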